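# Higher input derivatives of critical networks obey one growth law across depth and width

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the edge of chaos, the variances of the second and third input derivatives of an infinitely wide scalar-input network grow linearly and quadratically with depth. We determine the corresponding law at finite width, for every derivative order and input dimension, without assuming that the derivatives are Gaussian. At width $n$ and depth $L$, the order-$k$ variance is an explicit constant times a complete symmetric polynomial in $k$ multipliers, up to a relative error $O(1/n+1/L)$. For activations such as $\tanh$ with nonzero bias, the estimate is uniform in $L/n$. The multipliers are the growth factors of the even moments of the first derivative, and we compute them to order $1/n$. The mean-field laws hold for $L=o(n)$, and this range is sharp. Beyond it, each derivative order has its own critical line. Finally, at every width, a tuning that keeps the first-derivative variance from decaying makes every higher variance grow exponentially.

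## 1. Introduction

A loss built from a differential operator, such as the residual of a physics-informed network [1], evaluates second and higher input derivatives. The edge-of-chaos initialization [2, 3] is designed around the first derivative only. Singh and Singh [4] determined what it does to the next two. For a scalar input, their main theorem gives the variances at depth $L$ as

$$v_2^L=3\chi_2(v_1^*)^2L+O(1),\qquad v_3^L=\tfrac{45}{2}\chi_2^2(v_1^*)^3L^2+O(L).$$

Here $v_1^*$ is the limiting first-derivative variance, and $\chi_2$ measures the curvature of the activation.

These laws send the width to infinity before the depth. They do not say how deep a network of width $n$ can be before they fail, or what replaces them when they do.

We answer both questions with one formula. For every order $k$,

$$v_k^L=\frac{(2k)!\,(k-1)!}{2}\Big(\frac{\chi_2}{4}\Big)^{k-1}(v_1^*)^k\sum_{j_1+\dots+j_k=L-k+1}\rho_1^{j_1}\cdots\rho_k^{j_k}\;\Big(1+O\Big(\frac1n+\frac1L\Big)\Big).$$

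The multiplier $\rho_m$ is the factor by which the $2m$-th moment of the *first* derivative grows per layer. It equals $1+\gamma_m/n+O(n^{-2})$, with $\gamma_m$ an explicit quadratic in $m$. For $\tanh$ with nonzero bias, no relation between $L$ and $n$ is required. The full statement, Theorem 1, also covers mixed partial derivatives and initializations near the critical line.

At infinite width every $\rho_m$ equals one, and $k=2,3$ return the two laws above. At finite width the multipliers separate, and the power laws cross over to exponential behavior at depth of order $n$. We also prove that the Gaussian-jet hypothesis of [4] remains valid for $L=o(n)$, confirm the closure conjecture stated there, and give an exponential form of its dichotomy at every width.

The scope has three limits. We study initialization only. We assume a smooth activation, where [4] assumes four bounded derivatives. And if the activation is unbounded, the bias is zero, or the variance fixed point is only locally attracting, the formula is proved for $L\le c_0n$ rather than for all $L$.

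## 2. Related work

**Higher derivatives at infinite width.** Besides [4], the closest result is due to Di Lillo, Marinucci, Salvi and Vigogna [5]. They apply Faà di Bruno's formula to the iterated kernel on the sphere and obtain critical growth of order $L^{k-1}$ for every $k$. The all-order exponent at infinite width is therefore theirs, and Proposition 1 below uses their device. Our subject is finite width.

**Finite-width estimates.** Hanin [6] and Roberts, Yaida and Hanin [7] expand correlators in $1/n$ at fixed depth and identify $L/n$ as the effective parameter. Favaro et al. [8] prove Gaussian approximations for the network and its derivatives, also at fixed depth. Dick, Feischl and Zehetgruber [9] bound square-free mixed derivatives of Xavier-initialized $\tanh$ networks with high probability, uniformly over a cube. Their upper bounds are of order $L^{k-1}$ for the derivative itself and require $n\gtrsim L^3$.

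**Depth comparable to width.** Hanin and Nica [10] prove log-normal behavior of first derivatives in ReLU networks. Li, Nica and Roy [11] derive a covariance diffusion for activations that become linear as the width grows. For a fixed smooth activation, Caesar [12] computes the drift and variance of the log-distance between nearby inputs, by a formal expansion checked against simulations. That paper uses the two-input case of the chain (4) below. Its drift coefficient is $\mu-\nu/2$ in our notation, and its log-normal estimate of the mean growth anticipates the case $m=1$ of Proposition 3. These works do not treat higher derivatives.

**Transfer operators.** Relating the motion of two nearby points to moments of the linearized motion is classical for stochastic flows [13]. Our spectral perturbation argument follows the strategy of Keller and Liverani [14], and we prove the version needed here. We know of no earlier asymptotic formula for higher-derivative variances that is uniform in depth at finite width.

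## 3. Setup

The network maps $x\in\mathbb R^d$ to preactivations in $\mathbb R^n$ by

$$h^1=W^1x+b^1,\qquad h^{\ell+1}=W^{\ell+1}\phi(h^\ell)+b^{\ell+1}.$$

All parameters are independent centered Gaussians. Biases have variance $\sigma_b^2$, first-layer weights have variance $\sigma_w^2/d$, and later weights have variance $\sigma_w^2/n$.

Write $\langle\cdot\rangle$ for the average over the $n$ neurons. Given the earlier layers, the fields $h_i^\ell(\cdot)$ are independent centered Gaussian fields with covariance $K^\ell$, where

$$K^1(x,y)=\sigma_b^2+\sigma_w^2\frac{x\cdot y}{d},\qquad K^{\ell+1}(x,y)=\sigma_b^2+\sigma_w^2\big\langle\phi(h^\ell(x))\,\phi(h^\ell(y))\big\rangle .$$

We allow $n=\infty$, meaning that $\langle\cdot\rangle$ is replaced by the Gaussian expectation. This is mean-field theory.

### 3.1 Mean-field quantities

For $h\sim\mathcal N(0,q)$ put

$$V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(h)^2,\qquad \chi(q)=\sigma_w^2\,\mathbb E\,\phi'(h)^2 .$$

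The mean-field variances are $q_1=K^1(x,x)$ and $q_{\ell+1}=V(q_\ell)$. At a fixed point $q^*$, the susceptibilities are $\chi_m=\sigma_w^2\,\mathbb E\,\phi^{(m)}(h)^2$ with $h\sim\mathcal N(0,q^*)$.

### 3.2 The jet covariance

Fix the input $x$. For multi-indices $\alpha,\beta$ define

$$S^\ell_{\alpha\beta}=\partial_x^\alpha\partial_y^\beta K^\ell(x,y)\big|_{y=x},\qquad \Sigma^\ell_{\alpha\beta}=\mathbb E\,S^\ell_{\alpha\beta}=\mathbb E\big[\partial^\alpha h_i^\ell\,\partial^\beta h_i^\ell\big],\qquad v_k^\ell=\mathbb E\big[(\partial_1^kh_i^\ell)^2\big].$$

Consider a readout $u=\sum_ia_i\phi(h_i^L)$ with independent $a_i\sim\mathcal N(0,\sigma_a^2/n)$. For $\alpha,\beta\ne0$ we have $\mathbb E[\partial^\alpha u\,\partial^\beta u]=(\sigma_a^2/\sigma_w^2)\Sigma^{L+1}_{\alpha\beta}$, so it suffices to study preactivations.

### 3.3 Assumptions

The hypotheses concern a reference value $\sigma_c$ of the pair $\sigma=(\sigma_w^2,\sigma_b^2)$.

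**(H1)** The activation is smooth and not affine, and each of its derivatives of order at least one is bounded. At $\sigma_c$ we have $q_1>0$ and $q_\ell\to q^*>0$, with $\lambda:=V'(q^*)\in(-1,1)$ and $\chi_1=1$.

**(H2)** The activation is bounded. At $\sigma_c$ the bias variance is positive, and $q^*$ attracts every $q>0$.

We assume H1 everywhere except in Theorem 2, and H2 only where stated. Both hold for $\tanh$ at every critical pair with $\sigma_b>0$. Indeed, $V$ is then increasing and $V(q)/q$ has negative derivative, so the fixed point is unique and globally attracting, with $0\le\lambda<1$.

The symbols $V,\chi,q_\ell,q^*,\chi_m$ refer to $\sigma_c$. The network itself may use a nearby pair $\sigma$. We write $\chi_1(\sigma)$ for the first susceptibility of that pair at its fixed point near $q^*$. Put

$$\epsilon=\frac1n+|\sigma-\sigma_c|,$$

and assume $\epsilon\le\epsilon_0$. A depth $L$ is **admissible** if $L\le c_0n$. Under H2, or if $n=\infty$, every depth is admissible.

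The positive constants $\epsilon_0,c_0,c,C$ and all implied constants may depend on $\phi,\sigma_c,d,x$ and the orders involved. They do not depend on $n$, $L$ or $\sigma$. A subscript $0$ on an operator denotes its value at $\epsilon=0$. We fix $\theta\in(|\lambda|,1)$.

## 4. Theory

We first record the infinite-width recursion, which supplies the leading constant. We then express finite-width moments through powers of a single operator and reduce that operator to a triangular matrix.

### 4.1 Closure at infinite width

Let $\mathcal C(c)=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(h)\phi(\tilde h)]$, where $(h,\tilde h)$ is a centered Gaussian pair with variances $q^*$ and covariance $c$. Price's theorem [15] gives $\mathcal C^{(m)}(c)=\sigma_w^2\,\mathbb E[\phi^{(m)}(h)\phi^{(m)}(\tilde h)]$ for $m\ge1$. Hence $\mathcal C$ is smooth on $[-q^*,q^*]$, and

$$\mathcal C(q^*)=q^*,\qquad \mathcal C^{(m)}(q^*)=\chi_m. \tag{1}$$

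**Proposition 1 (Closure at every order).** *Let $\epsilon=0$, and suppose $K^\ell(y,y)=q^*$ for $y$ near $x$. For $(\alpha,\beta)\neq(0,0)$,*

$$\Sigma^{\ell+1}_{\alpha\beta}=\sum_\pi\chi_{|\pi|}\prod_{J\in\pi}\Sigma^\ell_{\alpha_J\beta_J}. \tag{2}$$

*The sum runs over partitions of the $|\alpha|+|\beta|$ differentiations into blocks of size at least two, and $(\alpha_J,\beta_J)$ records those in the block $J$.*

*Proof.* Apply Faà di Bruno's formula to $K^{\ell+1}=\mathcal C\circ K^\ell$ and use (1). A block of size one contributes half a first derivative of $y\mapsto K^\ell(y,y)$, which is zero. ∎

For $v_k$ there are at most $k$ blocks, so only $\chi_1,\dots,\chi_k$ occur. The argument does not use $\chi_1=1$. This proves Conjecture 1 of [4].

### 4.2 A transfer operator at finite width

Choose a finite union $I\subset(0,\infty)$ of nondegenerate compact intervals, and a smooth $\omega:\mathbb R\to[0,1]$ supported in its interior, such that:

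- $q_1$ lies in the interior of $I$;
- the iterates $V^\ell$ converge to $q^*$ uniformly on $I$;
- $\omega=1$ on an open neighborhood $U$ of $V(I)$.

To obtain $I$, start with a small interval about $q^*$ on which $V$ contracts. Only finitely many $q_\ell$ lie outside its interior. Working backward along the orbit, surround each by an interval that $V$ maps into the interior of the next.

Under H2 we instead take one large interval, with $U\supset[\sigma_b^2,\sigma_b^2+\sigma_w^2\|\phi\|_\infty^2]$ for all $\sigma$ near $\sigma_c$. Uniform convergence then follows by compactness.

**Lemma 1 (Crude bounds).** *For fixed $\alpha,\beta,j$ we have $\mathbb E|S^\ell_{\alpha\beta}|^j\le C^\ell$. The event $\mathcal E=\{K^\ell(x,x)\in U\text{ for }2\le\ell\le L\}$ satisfies*

$$\mathbb P(\mathcal E^c)\le 2Le^{-cn}. \tag{3}$$

*Under H2, or if $n=\infty$, the event $\mathcal E$ always occurs.*

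*Proof.* Fix $N\ge|\alpha|,|\beta|,1$ and any exponent $a\ge N$. Put $m_\ell=\max_{1\le|\gamma|\le N}\mathbb E(S^\ell_{\gamma\gamma})^{a/|\gamma|}$. For these $\gamma$, Faà di Bruno's formula gives

$$|\partial^\gamma\phi(h)|^{1/|\gamma|}\le C\max_{1\le|\gamma'|\le N}|\partial^{\gamma'}h|^{1/|\gamma'|}.$$

Jensen's inequality and conditional Gaussianity then give $m_{\ell+1}\le Cm_\ell$. The linear growth of $\phi$ handles $S_{00}$ in the same way, and Cauchy–Schwarz handles the off-diagonal entries.

Given $K^\ell(x,x)=q\in I$, the next variance is an average of $n$ independent, uniformly subexponential variables with mean $V(q)+O(\epsilon)$. Bernstein's inequality and a union bound give (3). The last claim follows from the choice of $U$. ∎

Take inputs $y_0,\dots,y_p$ near $x$. For one neuron, write $h=h^\ell_i(y_0)$ and $\delta_a=h^\ell_i(y_a)-h$. The *state* of layer $\ell$ is $(q^\ell,w^\ell,G^\ell)$, where, conditionally on the earlier layers,

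$$q=\operatorname{Var}h,\qquad w_a=\operatorname{Cov}(h,\delta_a),\qquad G_{ab}=\operatorname{Cov}(\delta_a,\delta_b).$$

The states form a Markov chain. Each neuron can be realized as $h=\sqrt q\,z$ and $\delta=wz/\sqrt q+\zeta$, with independent $z\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,G-ww^\top/q)$. With $\Delta_a=\phi(h+\delta_a)-\phi(h)$, the next state is

$$q^+=\sigma_b^2+\sigma_w^2\langle\phi(h)^2\rangle,\qquad w_a^+=\sigma_w^2\langle\phi(h)\Delta_a\rangle,\qquad G_{ab}^+=\sigma_w^2\langle\Delta_a\Delta_b\rangle. \tag{4}$$

Give each $w_a$ *grade* one and each $G_{ab}$, $a\le b$, grade two. Fix $N\ge2$. Let $\mathcal V$ be the complex span of the monomials in $(w,G)$ of grades $1,\dots,N$. Let $\mathcal G\subset\mathcal V$ be the span of those that do not involve $w$.

For $f\in\mathcal V$, expand $f(w^+,G^+)$ to total degree $N$ in the variables $\delta$, and take the expectation given $z_1,\dots,z_n$. A conditional moment of degree $j$ in $\delta$ is a polynomial of grade $j$ in $(w,G)$. The result is therefore an element $Mf\in\mathcal V$. The random matrix $M=M(q,z_1,\dots,z_n)$ never lowers the grade.

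Let $\mathcal B_r=C^r(I;\mathcal V)$, with norm $\|\cdot\|_r$. We also view its elements as functions of $(q,w,G)$, and we identify $\mathcal V$ with the elements constant in $q$. Define

$$(Pf)(q)=\mathbb E\big[M\,(\omega f)(q^+)\big].$$

**Lemma 2 (Moments as operator powers).** *Let $\mathcal D$ be a fixed multiple of a derivative of order at most $N$ in $(y_0,\dots,y_p)$, evaluated at $y_0=\dots=y_p=x$. Put $\mathcal L(g)=\mathcal D[g(q^1,w^1,G^1)]$. For fixed $f\in\mathcal G$ and admissible $L$,*

$$\mathbb E\,\mathcal D[f(G^L)]=\mathcal L(P^{L-1}f)+O(\epsilon\theta^L).$$

*Moreover, $|\mathcal L(g)|\le C\|g\|_N$ and $|\mathcal L(g)-\mathcal L_0(g)|\le C\epsilon\|g\|_{N+1}$.*

*Proof.* In this first step only, constants may depend on $n$ and $L$. For $q\in I$ and $g\in\mathcal B_0$, Taylor's theorem gives

$$\big|\mathbb E(\omega g)(q^+,w^+,G^+)-Pg(q,w,G)\big|\le C\|g\|_0\,|G|^{(N+1)/2}(1+|G|)^N. \tag{5}$$

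Let $\varrho=\max_a|y_a-y_0|$. Since $\phi$ is Lipschitz, $\mathbb E|G^\ell|^j=O(\varrho^{2j})$ for every $j$. Put $\Omega=\prod_{\ell=2}^L\omega(q^\ell)$. Iterating (5) gives

$$\mathbb E[\Omega f(G^L)]=(P^{L-1}f)(q^1,w^1,G^1)+O(\varrho^{N+1}).$$

Both main terms are smooth in the inputs, so $\mathcal D$ annihilates their difference. We may differentiate under the expectation, since at finite width all input derivatives are locally bounded by polynomials in the parameters. Hence $\mathbb E\,\mathcal D[\Omega f(G^L)]=\mathcal L(P^{L-1}f)$ exactly.

On $\mathcal E$ we have $\mathcal D[\Omega f]=\mathcal D[f]$. In general, each of these is a sum of at most $CL^N$ terms, and each term is a bounded factor times a product of boundedly many $S^\ell_{\alpha\beta}$. By Lemma 1 and Cauchy–Schwarz, their expectations differ by at most $C^L\,\mathbb P(\mathcal E^c)^{1/2}$. This is $O(\theta^L/n)$ for $L\le c_0n$, and it is zero under H2 or if $n=\infty$.

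The bounds on $\mathcal L$ hold because the first-layer state is polynomial in the inputs and in $\sigma$. ∎

At $\epsilon=0$ the matrix $M_0(q)$ is deterministic, and $P_0f(q)=M_0(q)f(V(q))$. The grade-preserving part of $P_0$ comes from replacing $\Delta_a$ by $\phi'(h)\delta_a$ in (4). By Gaussian integration by parts, it is composition with the *tangent map*

$$(q,w,G)\longmapsto\big(V(q),\ V'(q)w,\ \chi(q)G+2\chi'(q)ww^\top\big). \tag{6}$$

Order the monomials by grade, and then by degree in $w$. In this order $M_0(q^*)$ is triangular, with diagonal entry $\lambda^j$ at each monomial of degree $j$ in $w$.

### 4.3 Reduction to a finite matrix

**Lemma 3 (Three operator estimates).** *Fix $\theta_1\in(|\lambda|,\theta)$.*

*(a) For each $r\ge0$, the operator $P$ is uniformly bounded on $\mathcal B_r$, and*

$$\|(P-P_0)f\|_r\le C\epsilon^{1/2}\|f\|_{r+1},\qquad \|(P-P_0)f\|_r\le C\epsilon\|f\|_{r+2}.$$

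*(b) For each $r\ge1$ there is a continuous $\varpi\ge1$ on $I$ such that the seminorm $[f]=\sup_I|f^{(r)}|/\varpi$ satisfies, for all small $\epsilon$,*

$$[Pf]\le\theta_1[f]+C\|f\|_{r-1}.$$

*(c) For each $r\ge1$, the spectrum of $P_0$ on $\mathcal B_r$ lies in $\{1\}\cup\{|t|\le|\lambda|\}$. The Riesz projection at $1$ has rank $\dim\mathcal G$.*

*Proof.* (a) Call a random variable *regular* if it is a fixed polynomial in $1/n$, $\sigma$ and finitely many averages $\langle\psi(q,z)\rangle$. Here every $q$-derivative of each $\psi$ must grow at most polynomially in $z$, uniformly on $I$. Regular variables are closed under products and under $\partial_q$, and $q^+$ is regular.

The entries of $M$ are regular as well. Indeed, for functions $F_j$ of a single neuron, independence of the neurons gives

$$\mathbb E\Big[\prod_j\langle F_j\rangle\,\Big|\,z_1,\dots,z_n\Big]=\sum_\pi\prod_{J\in\pi}n^{1-|J|}\big\langle\operatorname{cum}(F_j:j\in J\mid z)\big\rangle,$$

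where $\pi$ runs over set partitions and $\operatorname{cum}$ is the conditional joint cumulant.

A centered average has mean zero and every $L^j$ norm $O(n^{-1/2})$. So a regular $\Xi$, with value $\Xi_0$ at $\epsilon=0$, satisfies

$$\|\Xi-\Xi_0\|_{L^j}\le C\epsilon^{1/2},\qquad |\mathbb E\,\Xi-\Xi_0|\le C\epsilon. \tag{7}$$

Expand $F(q^+)$ about $V(q)$, and apply (7) to $\Xi$, to $q^+$ and to $\Xi\cdot(q^+-V(q))$. This gives

$$\big|\mathbb E[\Xi F(q^+)]-\Xi_0F(V(q))\big|\le C\min\big(\epsilon^{1/2}\|F\|_{C^1(\mathbb R)},\ \epsilon\|F\|_{C^2(\mathbb R)}\big).$$

Part (a) follows, because

$$(Pf)^{(j)}=\sum_{i\le j}\mathbb E\big[\Xi_{ji}\,(\omega f)^{(i)}(q^+)\big] \tag{8}$$

with matrices $\Xi_{ji}$ of regular variables and $\Xi_{jj}=M(\partial_qq^+)^j$.

(b) Fix $\theta_2\in(|\lambda|,\theta_1)$. Since $M_0(q^*)$ has spectral radius one, we may choose the norm on $\mathcal V$ so that $|\lambda|\,|M_0(q^*)|<\theta_2$. Put

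$$a(q)=|M_0(q)|\,|V'(q)|^r,\qquad \varpi(q)=\sum_{j\ge0}\theta_2^{-j}\prod_{i=0}^{j-1}a(V^i(q)).$$

The series converges uniformly because $a(q^*)<\theta_2$, and $a\cdot(\varpi\circ V)=\theta_2(\varpi-1)$. By (8),

$$|(Pf)^{(r)}(q)|\le[f]\;\mathbb E\big[|M|\,|\partial_qq^+|^r(\omega\varpi)(q^+)\big]+C\|f\|_{r-1}.$$

By (7), the expectation tends to $a(q)\varpi(V(q))$ uniformly as $\epsilon\to0$. It is therefore at most $\theta_1\varpi(q)$ for small $\epsilon$.

(c) Fix $\bar\lambda\in(|\lambda|,1)$ and $\kappa>1$. We have $\|V^L-q^*\|_{C^r(I)}\le C\bar\lambda^L$. This follows by induction on the order $j$, since $(V^{L+1})^{(j)}$ equals $V'(V^L)(V^L)^{(j)}$ plus terms at least quadratic in lower derivatives. Thus $\|f\circ V^L\|_r\le C\bar\lambda^L\|f\|_r$ whenever $f(q^*)=0$.

The product $M_0(q)M_0(V(q))\cdots M_0(V^{L-1}(q))$ has $C^r$ norm at most $CL^r\kappa^L$. To see this, use Leibniz's rule in a norm for which $|M_0(q^*)|<\kappa$.

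It follows that $P_0$ has spectral radius at most $|\lambda|$ on the invariant subspace $\{f:f(q^*)=0\}$. On the quotient it acts as $M_0(q^*)$, whose eigenvalues were found after (6). ∎

**Proposition 2 (Finite-dimensional reduction).** *Let $r=N+2$. There are linear maps $T:\mathcal G\to\mathcal G$ and $\Pi:\mathcal G\to\mathcal B_r$, neither of which lowers the grade, such that*

$$P\Pi=\Pi T,\qquad T=T_0+O(\epsilon),\qquad \Pi=\Pi_0+O(\epsilon).$$

*The matrix $T$ is real, and $T_0-1$ strictly raises the grade. For all $f\in\mathcal G$ and $L\ge0$,*

$$P^Lf=\Pi T^Lf+\mathcal R_Lf,\qquad \|\mathcal R_L\|\le C\theta^L,\qquad \|\mathcal R_L-\mathcal R_{L,0}\|\le C\epsilon\theta^L.$$

*Proof.* Let $\mathcal Z=\{t\in\mathbb C:|t|\ge\theta,\ |t-1|\ge(1-\theta)/2\}$, and let $P_s=(1-s)P_0+sP$ for $s\in[0,1]$. Suppose $t\in\mathcal Z$ and $g=(t-P_s)f$. Lemma 3(b) gives

$$(\theta-\theta_1)[f]\le[g]+C\|f\|_{r-1}.$$

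Writing $(t-P_0)f=g+s(P-P_0)f$ and using parts (a) and (c) gives

$$\|f\|_{r-1}\le C\|g\|_{r-1}+C\epsilon^{1/2}\|f\|_r.$$

For small $\epsilon$ these imply $\|f\|_r\le C\|g\|_r$, uniformly in $s$ and $t$. Since $t-P_0$ is invertible, the method of continuity shows that every $t-P_s$ is invertible, with the same bound.

Let $\Pi$ be the Riesz projection of $P$ for the circle $|t-1|=(1-\theta)/2$. The corresponding projections of $P_s$ are norm-continuous in $s$, so $\Pi$ has rank $\dim\mathcal G$. The resolvent identity and Lemma 3 give

$$\big\|(t-P)^{-1}f-(t-P_0)^{-1}f\big\|_r\le C\epsilon\|f\|_{r+2},\qquad t\in\mathcal Z.$$

Integrating shows that, on $\mathcal G$, both $\Pi-\Pi_0$ and $P\Pi-P_0\Pi_0$ are $O(\epsilon)$. The same resolvent bounds give the estimates for

$$\mathcal R_L:=P^L(1-\Pi)=\frac1{2\pi i}\oint_{|t|=\theta}t^L(t-P)^{-1}\,dt .$$

For large $|t|$ the resolvent does not lower the grade, by the Neumann series. Since $\mathcal Z$ is connected, analytic continuation extends this to all of $\mathcal Z$, and hence to $\Pi$.

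Define $\operatorname{ev}:\mathcal B_r\to\mathcal G$ by $\operatorname{ev}f=f(q^*,0,\cdot)$. Suppose $f$ has only grades at least $2m$. By (6), $\operatorname{ev}P_0f$ and $\operatorname{ev}f$ have the same component of grade $2m$. The resolvent of $P_0$ therefore multiplies that component by $(t-1)^{-1}$, and $\Pi_0$ preserves it. So on $\mathcal G$, both $\operatorname{ev}\Pi_0$ and $\operatorname{ev}P_0\Pi_0$ equal the identity plus a map that strictly raises the grade.

Consequently $\mathcal J=\operatorname{ev}\Pi|_{\mathcal G}$ has a bounded inverse for small $\epsilon$. By the rank count, $\Pi$ maps $\mathcal G$ bijectively onto the range of $\Pi$. The map $T=\mathcal J^{-1}\operatorname{ev}P\Pi|_{\mathcal G}$ then has the stated properties. It is real because $P$ commutes with complex conjugation. ∎

### 4.4 The moment multipliers

Take $p=1$ and write $D=G_{11}$. The space $\mathcal G$ has basis $D,D^2,\dots,D^{\lfloor N/2\rfloor}$, in which $T$ is triangular. Denote its diagonal entries by $\rho_m=1+O(\epsilon)$. They do not depend on $N$, because discarding high grades commutes with $P$, and hence with $\Pi$ and $T$.

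For $N=2$, Proposition 2 shows that the last coordinate of the iterates of (6) converges to

$$\Psi:=\Pi_0D=A(q)D+B(q)w^2 .$$

The functions $A$ and $B$ are smooth by Lemma 3(c), and $A(q^*)=1$. For $N=2m$, the same reasoning gives $\Pi_0D^m=\Psi^m$.

Invariance of $\Psi$ under (6) means

$$A=\chi\cdot(A\circ V),\qquad B=2\chi'\cdot(A\circ V)+V'^2\cdot(B\circ V).$$

Hence, at $q^*$,

$$A'=\frac{\chi'}{1-\lambda},\qquad A''=\frac{\chi''+2\lambda\chi'A'+V''A'}{1-\lambda^2},\qquad B=\frac{2\chi'}{1-\lambda^2}. \tag{9}$$

Define a symmetric $d\times d$ matrix $\Gamma$, at $\sigma_c$, by

$$\eta^\top\Gamma\eta=\Psi\big(q_1,\ \sigma_w^2\,x\cdot\eta/d,\ \sigma_w^2|\eta|^2/d\big).$$

This is the large-depth mean-field covariance of the gradient. For $d=1$ it is $v_1^*$.

**Lemma 4.** *The matrix $\Gamma$ is positive definite.*

*Proof.* Under (6), the quantity $R=D-w^2/q\ge0$ becomes

$$R^+=\chi(q)R+\frac{w^2}{q^2}\Big(\sigma_w^2\,\mathbb E[h^2\phi'^2]-\frac{(\sigma_w^2\,\mathbb E[h\phi\phi'])^2}{V(q)}\Big),\qquad h\sim\mathcal N(0,q).$$

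The bracket is positive by Cauchy–Schwarz. Equality would force $h\phi'(h)=c\,\phi(h)$, and a smooth Lipschitz solution of that equation is affine. So if $D>0$, then $R>0$ after one step. Each later step multiplies $R$ by at least $\chi(q_\ell)>0$. The product of these factors has a positive limit, since they tend to one geometrically. As $D\ge R$, we get $\Psi>0$. ∎

Let $h\sim\mathcal N(0,q^*)$ and $\zeta\sim\mathcal N(0,1)$ be independent, and put

$$X=\sigma_b^2+\sigma_w^2\phi(h)^2,\qquad Y=\sigma_w^2\phi(h)\phi'(h)\zeta,\qquad Z=\sigma_w^2\phi'(h)^2\zeta^2 .$$

At $\sigma_c$, using the numbers (9), define

$$\mu=\tfrac12A''\operatorname{Var}X+A'\operatorname{Cov}(X,Z)+B\,\mathbb EY^2,\qquad \nu=\operatorname{Var}(Z+A'X),\qquad \gamma_m=m\mu+\binom m2\nu .$$

Conditioning on $h$ shows that $\nu\ge2\sigma_w^4\,\mathbb E\phi'^4\ge2$.

**Proposition 3 (The multipliers).** *For each $m\ge1$,*

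$$\log\rho_m=m\log\chi_1(\sigma)+\frac{\gamma_m}{n}+O(\epsilon^2). \tag{10}$$

*For admissible $L$,*

$$\mathbb E\big[(\partial_1h_i^L)^{2m}\big]=(2m-1)!!\,\Gamma_{11}^m\,\rho_m^L\,(1+O(\epsilon))+O(\theta^L). \tag{11}$$

*Proof.* Take $N=2m$ and $e=\Pi D^m$. Then $e$ has grade $2m$, $Pe=\rho_me$, and $\|e-\Psi^m\|_2=O(\epsilon)$. The point $o=(q^*,0,1)$ is fixed by (6), so $P_0e(o)=e(o)$. By Lemma 3(a),

$$(\rho_m-1)\,e(o)=(P-P_0)e\,(o)=P\Psi^m(o)-1+O(\epsilon^2).$$

Since $e(o)$ and $\rho_m$ are both $1+O(\epsilon)$,

$$\rho_m=\mathbb E\big[(\omega\Psi^m)(\langle X\rangle,\langle Y\rangle,\langle Z\rangle)\big]+O(\epsilon^2).$$

Expand to third order about the mean $(V_\sigma(q^*),0,\chi_\sigma(q^*))$, where $V_\sigma,\chi_\sigma$ are the maps of Section 3.1 at the pair $\sigma$. The linear term has mean zero. The expected cubic term and the remainder are $O(n^{-2})$.

At $o$, the gradient of $\Psi$ is $(A',0,1)$. Its only possibly nonzero second derivatives are $\Psi_{qq}=A''$, $\Psi_{qD}=A'$ and $\Psi_{ww}=2B$. So the quadratic term contributes $\gamma_m/n+O(\epsilon^2)$.

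The constant term is the $m$-th power of

$$A(V_\sigma(q^*))\,\chi_\sigma(q^*)=\chi_\sigma(q^*)+\chi'(q^*)\,\frac{V_\sigma(q^*)-q^*}{1-\lambda}+O(\epsilon^2).$$

This equals $\chi_1(\sigma)+O(\epsilon^2)$, because the fraction is the displacement of the fixed point up to $O(\epsilon^2)$. Taking logarithms proves (10).

For (11), apply Lemma 2 and Proposition 2 with $f=D^m$. Take $\mathcal D$ to be $1/(2m)!$ times the $2m$-th derivative in the first coordinate of $y_1$. Then $\mathcal D[f(G^L)]$ is the $m$-th power of the conditional variance of $\partial_1h_i^L$, and $\mathcal L_0(\Psi^m)=\Gamma_{11}^m$. ∎

### 4.5 Growth at criticality

For $L\ge k-1$ define

$$H_k(L)=\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k=L-k+1}}\rho_1^{j_1}\cdots\rho_k^{j_k}=\binom L{k-1}\,\mathbb E\Big[\Big(\sum_{m=1}^k\vartheta_m\rho_m\Big)^{L-k+1}\Big]. \tag{12}$$

Here $\vartheta$ is uniform on the simplex $\{\vartheta_m\ge0,\ \sum_m\vartheta_m=1\}$. The second form follows from the multinomial theorem and the moments of $\vartheta$.

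**Theorem 1 (Critical growth, uniformly in depth and width).** *Assume H1 and fix $k\ge1$. Let $\epsilon\le\epsilon_0$, and let $L\ge k$ be admissible; under H2 this allows every $L\ge k$. Let $\xi\sim\mathcal N(0,\Gamma)$. For nonzero multi-indices with $|\alpha|+|\beta|=2k$,*

$$\Sigma^L_{\alpha\beta}=H_k(L)\Big[(-1)^{k+|\alpha|}\,k!\,(k-1)!\,\Big(\frac{\chi_2}2\Big)^{k-1}\mathbb E\,\xi^{\alpha+\beta}+O\Big(\epsilon+\frac1L\Big)\Big]. \tag{13}$$

*For nonzero multi-indices with $|\alpha|+|\beta|=2k+1$, we have $\Sigma^L_{\alpha\beta}=O(H_k(L))$.*

*Consequently, let $\mathcal A=\sum_{1\le|\alpha|\le k}a_\alpha\partial^\alpha$ be a fixed real differential operator with nonzero principal symbol $a(\xi)=\sum_{|\alpha|=k}a_\alpha\xi^\alpha$. Then*

$$\mathbb E\big[(\mathcal Ah_i^L)^2\big]=k!\,(k-1)!\,\Big(\frac{\chi_2}2\Big)^{k-1}\mathbb E[a(\xi)^2]\;H_k(L)\,\Big(1+O\Big(\epsilon+\frac1L\Big)\Big). \tag{14}$$

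*Proof.* For $L\le4k$ the claims follow from Lemma 1, so assume $L>4k$.

*Step 1: expansion in the $H_j$.* Take $p=1$, $N=|\alpha|+|\beta|$ and $\mathcal D=-\frac12\partial_{y_0}^\alpha\partial_{y_1}^\beta$. Then $\mathcal D[G_{11}^L]=S^L_{\alpha\beta}$. Lemma 2 and Proposition 2 give

$$\Sigma^L_{\alpha\beta}=\mathcal L(\Pi T^{L-1}D)+O(\theta^L).$$

The number $H_j(L)$ is the divided difference of $t\mapsto t^L$ at $\rho_1,\dots,\rho_j$. Also $\prod_{i\le k}(T-\rho_i)=0$. Newton's interpolation formula, which permits repeated nodes, therefore gives

$$\Sigma^L_{\alpha\beta}=\sum_{j=1}^kb_jH_j(L-1)+O(\theta^L),\qquad b_j=\mathcal L\Big(\Pi\prod_{i<j}(T-\rho_i)D\Big). \tag{15}$$

The $b_j$ are bounded and independent of $L$, and

$$b_k=\mathcal L_0\big(\Pi_0(T_0-1)^{k-1}D\big)+O(\epsilon).$$

*Step 2: the last term dominates.* By (12), $H_k(L-1)=H_k(L)(1+O(\epsilon+1/L))$. The same formula gives $H_j(L-i)\asymp H_j(L)$ for $j\le k$ and $0\le i\le\min(L/2,1/\epsilon)$. Hence, for $j<k$,

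$$H_{j+1}(L)=\sum_{i=1}^{L-j+1}\rho_{j+1}^{\,i-1}H_j(L-i)\ge c\min(L,1/\epsilon)\,H_j(L). \tag{16}$$

Also $H_k(L)\ge(1-C\epsilon)^L\ge cL\theta^L$. Thus (15) becomes

$$\Sigma^L_{\alpha\beta}=H_k(L)\big(b_k+O(\epsilon+1/L)\big).$$

This settles the case $N=2k+1$. From now on $N=2k$.

*Step 3: the constant.* Since $T_0-1$ strictly raises the grade, $(T_0-1)^{k-1}D=t_kD^k$ for some number $t_k$. By Proposition 2,

$$P_0^LD=\binom L{k-1}t_k\Psi^k+O(L^{k-2}). \tag{17}$$

Consider the states $(q^*,-D/2,D)$ with $0\le D\le4q^*$, in which both inputs have variance $q^*$. At $\epsilon=0$ the chain (4) preserves this family. By (1), it acts on the family through

$$\Phi(D)=2\big(q^*-\mathcal C(q^*-D/2)\big)=D-\frac{\chi_2}4D^2+O(D^3).$$

By (5), restriction to these states turns $P_0$ into composition with $\Phi$, modulo $D^{k+1}$. That composition is the identity plus a nilpotent map, which sends $D^m$ to $-m(\chi_2/4)D^{m+1}$ plus higher powers. The coefficient of $D^k$ in the restriction of $P_0^LD$ is therefore

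$$\binom L{k-1}(k-1)!\,\Big(-\frac{\chi_2}4\Big)^{k-1}+O(L^{k-2}).$$

The restriction of $\Psi^k$ is $D^k$ modulo $D^{k+1}$. Comparing with (17) gives $t_k=(k-1)!\,(-\chi_2/4)^{k-1}$.

At the first layer, $\Psi^k$ is homogeneous of degree $2k$ in $\eta=y_1-y_0$, with coefficients smooth in $y_0$. All $2k$ derivatives in $\mathcal D$ must therefore fall on $\eta$. Since $(2k-1)!!\,(\eta^\top\Gamma\eta)^k=\mathbb E(\eta\cdot\xi)^{2k}$,

$$\mathcal L_0(\Psi^k)=-\tfrac12(-1)^{|\alpha|}\,\partial_\eta^{\alpha+\beta}(\eta^\top\Gamma\eta)^k=-(-1)^{|\alpha|}\,2^{k-1}k!\;\mathbb E\,\xi^{\alpha+\beta}.$$

Multiplying by $t_k$ proves (13).

Finally, expand the square in (14). By (16), the terms with $|\alpha|+|\beta|<2k$ are absorbed in the error. The leading constant is positive, by Lemma 4 and because $\chi_2>0$ for a non-affine activation. ∎

In particular,

$$v_k^L=\kappa_k\,(k-1)!\,H_k(L)\big(1+O(\epsilon+1/L)\big),\qquad \kappa_k=\frac{(2k)!}2\Big(\frac{\chi_2}4\Big)^{k-1}\Gamma_{11}^k. \tag{18}$$

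The values $\kappa_2=3\chi_2\Gamma_{11}^2$ and $\kappa_3=\frac{45}2\chi_2^2\Gamma_{11}^3$ are those of [4], and setting $\epsilon=0$ recovers its error terms as well. The next constant is $\kappa_4=315\chi_2^3\Gamma_{11}^4$.

**Corollary 1 (Three depth regimes).** *Let $\sigma=\sigma_c$.*

1. *For $L\le c_0n$, we have $v_k^L=\kappa_kL^{k-1}(1+O(1/L+L/n))$. Conversely, let $n,L\to\infty$ with $L$ admissible. If $v_1^L\to\kappa_1$ and $v_2^L\sim\kappa_2L$, then $L/n\to0$.*

2. *If $n\to\infty$ and $L/n\to\tau\in(0,\infty)$ through admissible depths, then*
$$\frac{v_k^L}{\kappa_kL^{k-1}}\longrightarrow\mathbb E\exp\Big(\tau\sum_{m=1}^k\vartheta_m\gamma_m\Big).$$
*For $k=2$ and $\gamma_1\ne\gamma_2$, the limit is $(e^{\gamma_2\tau}-e^{\gamma_1\tau})/((\gamma_2-\gamma_1)\tau)$.*

3. *Under H2, at each fixed large $n$,*
$$\lim_{L\to\infty}\frac1L\log v_k^L=\log\max(\rho_1,\rho_k)=\frac{\max(\gamma_1,\gamma_k)}n+O(n^{-2}).$$

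*Proof.* The estimate in part 1 and the limit in part 2 follow by inserting (10) and (12) into (18).

For the converse in part 1, $v_1^L\to\kappa_1$ forces $\rho_1^L\to1$. Since $\nu\ge2$, (10) gives $\rho_2\ge\rho_1^2e^{1/n}$ for large $n$. Jensen's inequality in (12) then gives

$$H_2(L)/L\ge(\rho_1\rho_2)^{(L-1)/2}\ge(1+o(1))\,e^{(L-1)/(2n)}.$$

The left side tends to one only if $L/n\to0$.

For part 3, $H_k(L)^{1/L}\to\max_{m\le k}\rho_m$. By (11) and Hölder's inequality, $\log\rho_m$ is convex in $m$. So the maximum occurs at $m=1$ or $m=k$. ∎

### 4.6 The range of the Gaussian-jet hypothesis

The derivation in [4] uses joint Gaussianity of the derivatives, justified there at fixed depth. Applying Proposition 2 with more than two inputs shows how far in depth it extends.

**Proposition 4 (Gaussianity for $L=o(n)$).** *Let $\sigma=\sigma_c$, and let $\bar\Sigma^L$ be the jet covariance at $n=\infty$. For $\alpha,\beta\ne0$ and $L\le c_0n$,*

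$$\mathbb E\big|S^L_{\alpha\beta}-\bar\Sigma^L_{\alpha\beta}\big|^2\le C\,\frac Ln\,L^{|\alpha|+|\beta|-2}.$$

*If $L\to\infty$ and $L/n\to0$, the vector $\big(L^{-(|\alpha|-1)/2}\partial^\alpha h_i^L\big)_{1\le|\alpha|\le k}$ converges in law to a centered Gaussian vector. If instead $n\to\infty$ and $L/n\to\tau>0$ through admissible depths, the kurtosis of $\partial_1h_i^L$ tends to $3e^{\nu\tau}>3$.*

*Proof.* For $j=1,2$, take $p=2j$ and $N=j(|\alpha|+|\beta|)$. Let $f=G_{12}$ or $f=G_{12}G_{34}$, respectively. Let $\mathcal D$ apply $\partial^\alpha$ to $y_1$ and $\partial^\beta$ to $y_2$, and likewise to $y_3,y_4$ when $j=2$. Then $\mathcal D[f(G^L)]=(S^L_{\alpha\beta})^j$.

Let $\Theta$ multiply the monomials of grade $2i$ by $L^{-i}$, and put $\hat T=\Theta T\Theta^{-1}$. The grade properties in Proposition 2 give $\|\hat T_0-1\|\le C/L$ and $\|\hat T-\hat T_0\|\le C/n$. So the first $L$ powers of both matrices are bounded, and $\|\hat T^{L-1}-\hat T_0^{L-1}\|\le CL/n$. Undoing the conjugation gives

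$$\|T_0^{L-1}f\|\le CL^{N/2-j},\qquad \|(T^{L-1}-T_0^{L-1})f\|\le C\frac LnL^{N/2-j}.$$

Lemma 2 and Proposition 2 now yield

$$(\bar\Sigma^L_{\alpha\beta})^j=O(L^{N/2-j}),\qquad \mathbb E(S^L_{\alpha\beta})^j=(\bar\Sigma^L_{\alpha\beta})^j+O\Big(\frac LnL^{N/2-j}\Big).$$

Expanding the square proves the bound.

The normalized jet is conditionally Gaussian. By this bound and Theorem 1 at $\epsilon=0$, its conditional covariance converges in probability to a deterministic matrix. This proves convergence in law. The kurtosis follows from (10) and (11). ∎

### 4.7 The dichotomy at finite width

Mean-field theory has one critical line for all orders. At finite width that line splits into a family with spacing asymptotic to $\nu/(2n)$ in $\chi_1$.

**Corollary 2 (A critical line for each order).** *Assume H2. Fix $k$ and $C_1$, let $|\sigma-\sigma_c|\le C_1/n$, and let $n$ be finite and large. Then $v_k^L$ is bounded in $L$ if and only if $\rho_k\le1$. If $\rho_k=1$, then*

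$$\chi_1(\sigma)=1-\frac{\mu+(k-1)\nu/2}n+O(n^{-2}).$$

*In that case $v_1^L,\dots,v_{k-1}^L$ decay exponentially, $v_{k+1}^L$ grows exponentially, and*

$$\lim_{L\to\infty}v_k^L=k\,(2k-1)!!\;\Gamma_{11}^k\Big(\frac{\chi_2n}\nu\Big)^{k-1}\big(1+O(1/n)\big).$$

*Proof.* By (10), for $m\le k+1$,

$$\frac1m\log\rho_m-\frac1k\log\rho_k=\frac{(m-k)\nu}{2n}+O(n^{-2}).$$

If $\rho_k>1$, then $H_k(L)$ grows exponentially. If $\rho_k\le1$, then $\rho_m<1$ for all $m<k$, so $H_k(L)\le\prod_{m<k}(1-\rho_m)^{-1}$.

Now let $\rho_k=1$. Equation (10) gives the value of $\chi_1(\sigma)$, and the display gives $\rho_{k+1}>1$. The product above is the limit of $H_k(L)$, and the limit of $v_k^L$ exists by (15). To evaluate it, insert $1-\rho_m=m(k-m)\nu/(2n)+O(n^{-2})$ into (18). ∎

The conflict between the first derivative and the higher ones requires neither criticality nor large width.

**Theorem 2 (Dichotomy at every width).** *Let $\phi$ be smooth and nonconstant, with $\phi$ and each of its derivatives bounded. Let $\sigma_w,\sigma_b>0$ be arbitrary, and let $k\ge2$. There are $c=c(\phi,\sigma)>0$ and $c_k=c_k(\phi,\sigma)>0$ such that, for all $n\ge1$ and $L\ge2$,*

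$$v_k^{L+1}\ge c_k\,e^{ckL/n}\,(v_1^L)^k .$$

*In particular, if $\inf_Lv_1^L>0$ at a finite width, every higher variance grows at least exponentially in depth.*

*Proof.* In this proof, let $\begin{pmatrix}q&w\\w&D\end{pmatrix}$ be the conditional covariance of $(h_i^\ell,\partial_1h_i^\ell)$, and let $R=D-w^2/q$. A subscript indicates the layer when needed. For $\ell\ge2$ we have

$$\sigma_b^2\le q\le\bar q:=\sigma_b^2+\sigma_w^2\|\phi\|_\infty^2 .$$

Cauchy–Schwarz gives $w^2\le(q-\sigma_b^2)D$. Therefore

$$R\ge(\sigma_b^2/\bar q)\,D,\qquad (w/q)^2\le CR. \tag{19}$$

*Step 1: from order $k$ to a moment of order one.* Condition on the first $L-1$ layers and on $h=h_i^L(x)$. The derivatives $\partial_1h,\dots,\partial_1^kh$ are jointly Gaussian, and the first has variance $R_L$. By Faà di Bruno's formula, $\partial_1^k\phi(h)$ equals $\phi^{(k)}(h)(\partial_1h)^k$ plus a polynomial of lower degree in these derivatives.

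The $k$-th Hermite polynomial of the standardized $\partial_1h$ is orthogonal to all such polynomials of lower degree. Projecting onto it shows that the conditional second moment of $\partial_1^k\phi(h)$ is at least $k!\,\phi^{(k)}(h)^2R_L^k$. Since $\phi$ is not a polynomial, $\mathbb E\,\phi^{(k)}(\sqrt q\,z)^2$ has a positive minimum on $[\sigma_b^2,\bar q]$. With (19), this gives

$$v_k^{L+1}\ge c_k\,\mathbb E[D_L^k]\ge c_k\big(\mathbb E[D_L^2]\big)^{k/2}. \tag{20}$$

*Step 2: each layer adds variance.* Let $F_\ell$ be the conditional expectation of $D_L$ given the first $\ell$ layers. Then $F_{L-1}=D_L$ and $\mathbb EF_1=v_1^L$.

Fix $2\le\ell\le L-1$, and now write $h=h^\ell(x)\in\mathbb R^n$. By the chain rule, $F_\ell=(\partial_1h)^\top Q\,\partial_1h$, where the positive semidefinite matrix $Q$ depends only on $h$. Given the earlier layers and $h$, we have $\partial_1h=\beta h+\sqrt R\,\zeta$, with $\beta=w/q$ and $\zeta$ standard Gaussian in $\mathbb R^n$. Under this conditioning, the mean and variance of $F_\ell$ are

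$$m=R\operatorname{tr}Q+\beta^2h^\top Qh,\qquad s^2=2R^2\operatorname{tr}Q^2+4R\beta^2|Qh|^2 .$$

We have $(\operatorname{tr}Q)^2\le n\operatorname{tr}Q^2$ and $h^\top Qh\le|h|\,|Qh|$. Together with (19), these give $m^2\le\Lambda s^2$, where $\Lambda=C(n+|h|^2)$.

Let $\mathbb E'$ denote expectation given the first $\ell-1$ layers, so that $\mathbb E'\Lambda\le C'n$. By Cauchy–Schwarz and the concavity of $t/(1+t)$,

$$F_{\ell-1}^2=(\mathbb E'm)^2\le\mathbb E'\big[m^2(1+\Lambda^{-1})\big]\;\mathbb E'\Big[\frac\Lambda{1+\Lambda}\Big]\le\mathbb E'[F_\ell^2]\;\frac{C'n}{1+C'n}.$$

Iterating over $\ell$ gives

$$\mathbb E[D_L^2]\ge\Big(1+\frac1{C'n}\Big)^{L-2}(v_1^L)^2 .$$

Inserting this in (20) and adjusting the constants completes the proof. ∎

## 5. Discussion

The finite-width correction becomes more severe with the derivative order, because $\gamma_k$ is quadratic in $k$. For $\tanh$ at $\sigma_b^2=0.05$, the setting of [4], the numerical coefficients reported in [12] correspond to $\mu\approx0.32$ and $\nu\approx4.0$. These give $\gamma_2\approx4.6$ and $\gamma_3\approx13$. At $L=n$, the limiting second-derivative variance is then more than twenty times its mean-field value. These figures are illustrative and play no part in the proofs.

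Our formulas describe averages over initializations. For $L=o(n)$, Proposition 4 shows that they also give the scale of a typical network. For $L\gg n$ the averages can be dominated by rare networks, and we do not determine the typical size of the higher derivatives there. Fixed points with $q^*=0$, such as that of $\tanh$ at $(\sigma_w^2,\sigma_b^2)=(1,0)$, fall outside H1.

## 6. Conclusions

Near the edge of chaos, the variance of an order-$k$ input derivative is determined, up to a small relative error, by $\chi_2$, the limiting gradient covariance and $k$ moment multipliers of the first derivative. Under H2 this holds uniformly in depth at every sufficiently large width. The mean-field power laws are the case in which the multipliers coincide. Finite width separates them by order $1/n$, which ends the power laws at depth of order $n$ and gives each derivative order its own critical line.
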